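# A FINITE AREA CRITERION FOR FORTIFIED DESCENT BEYOND MONOTROPIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A linearly constrained convex program with a monotropic part can be written as

$$\text{(P)}\qquad \text{minimize}\quad F(x)=F_0(x)+\sum_{j=1}^n f_j(a_j(x))\quad\text{subject to}$$
$$x\in\mathcal C\ \text{ and }\ a_j(x)\in C_j\quad\text{for } j=1,\dots,n.$$

Here $\mathcal C$ is a subspace of $R^m$ of dimension $d\ge1$, and the $a_j$ are linear functions whose only common zero in $\mathcal C$ is the origin. Each $f_j$ is a continuous convex function on a nonempty interval $C_j$. The term $F_0$ is convex on the feasible set and twice continuously differentiable on a neighborhood of that set in $\mathcal C$. Monotropic programming is the case $F_0=0$.

We call $(\mathcal C;a_1,\dots,a_n)$ the *system* of the problem. A nonzero $z\in\mathcal C$ is *elementary* if the $a_j$ that vanish at $z$ have no common zeros in $\mathcal C$ besides the multiples of $z$. A system has finitely many elementary directions [1]. Fortified descent rests on the following result of Rockafellar.

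THEOREM 1 [2]

*Suppose $F_0=0$ and the $f_j$ are closed, and let $N=n$. For every feasible $x$ and every $\varepsilon>0$, either*

$$F(x)\le\inf(\mathrm P)+N\varepsilon\tag{1}$$

*or there are an elementary $z$ and a step $t>0$ with*

$$x+tz\ \text{ feasible}\quad\text{and}\quad F(x+tz)<F(x)-\varepsilon.\tag{2}$$

One finite list of directions thus serves for all objectives and all intervals, with no condition number in the guarantee. In [3], Rockafellar points to combinatorial descent as the feature that separates monotropic programming from general convex programming. The aim of this article is to locate that boundary among classes of problems defined by their curvature.

Let $\mathcal K$ be a convex cone of positive semidefinite symmetric bilinear forms on $R^m$. We write $H(u)$ for $H(u,u)$, and $\mathcal K_{\mathcal C}$ for the cone of restrictions to $\mathcal C$. Given a system, let $\mathcal L$ be the closed convex cone of forms on $\mathcal C$ generated by $\mathcal K_{\mathcal C}$ and the squares $a_j^2$. We say that (P) is *of class* $\mathcal K$ if the Hessian of $F_0$, as a form on $\mathcal C$, lies in $\mathcal L$ at every feasible point. This puts no bound on the size of the Hessian or on how fast it varies. The system is *$N$-fortified for* $\mathcal K$ if the alternative (1)–(2) holds in all of its problems of class $\mathcal K$. A system can be enlarged without changing (P), by adjoining functions $a_j$ with $f_j=0$ and $C_j=R$.

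We prove that every system has a fortified enlargement exactly when the restriction of $\mathcal K$ to every plane has finite hyperbolic area. In that case $N$ can be brought arbitrarily close to $d$. For semialgebraic $\mathcal K$, the same criterion decides whether descent along any finite set of directions, with any step size rule, can have a rate independent of the objective and the intervals on every system. Among closed cones that contain the nonnegative diagonal matrices and are unaffected by changes of units, only the cone of separable objectives allows such a rate. Finally, the criterion is preserved in passing to the dual problem.

Earlier work comes closest in the case where $H(p,q)\ge0$ for all sign-compatible $p$ and $q$. The objective is then superadditive over sign-compatible sums, and this gives $N=d$. That argument underlies the test set results [6], [7] and the quadratic Graver cone of Lee, Onn, Romanchuk and Weismantel [8]; related classes appear in [9]. It covers every finitely generated $\mathcal K$. By the lemma of Motzkin and Wasow [10], it also covers every cone of bounded condition number. It does not reach the infinitely generated cones, tangent to the singular forms, at which the boundary turns out to lie.

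Bertsekas [5] extends the estimate (1) to terms of several variables, but the directions are then no longer finite in number. Rates for coordinate and elementary descent on smooth objectives [11], [12] involve Lipschitz and error bound constants. Dlask and Werner [13] study linear programs in which coordinatewise optimality implies optimality. We know of no earlier necessary and sufficient condition of the kind given here.

Our bounds count descent steps. The number of directions may be very large, and we do not supply an efficient routine for selecting one.

## Finite Area Criterion

Let $\mathcal C$ be a plane, that is, a subspace of dimension two, with basis $u,u'$. Put

$$S=\{(\alpha,\beta)\mid \exists H\in\mathcal K\text{ with }H(u)=\alpha,\ H(u,u')=\beta,\ H(u')=1\}.$$

This is a convex subset of the region $\alpha\ge\beta^2$. Define

$$\operatorname{area}\mathcal K_{\mathcal C}=\frac12\iint_S(\alpha-\beta^2)^{-3/2}\,d\alpha\,d\beta.\tag{3}$$

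This is area in the classical model of the hyperbolic plane by positive definite binary forms up to scale, in which $(\alpha,\beta)$ corresponds to the point $\beta+i\sqrt{\alpha-\beta^2}$ of the upper half plane. It does not depend on the basis. Squares of linear functions are the points at infinity. The squares of $\nu\ge2$ pairwise independent linear functions generate an ideal polygon of area $(\nu-2)\pi$.

When $H(u)$ and $H(u')$ are positive, define the *correlation* and the *level* of the pair by

$$c_H(u,u')=\frac{|H(u,u')|}{\sqrt{H(u)H(u')}},\qquad k_H(u,u')=\Big\lfloor\tfrac12\log_2\frac{H(u)}{H(u')}\Big\rfloor .$$

If either value is zero, then $H(u,u')=0$, and we disregard the pair.

Call a set of positive semidefinite forms *nearly separable with tolerance* $\eta$ if there are finitely many bases of $R^m$ and a summable nonnegative sequence $(r_k)_{k\in Z}$ such that each $H$ in the set satisfies, in at least one of these bases $u_1,\dots,u_m$,

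$$c_H(u_i,u_j)\le\min\{\eta,r_k\}\quad\text{for } i\ne j,\ \ k=k_H(u_i,u_j).\tag{4}$$

THEOREM 2

*For a convex cone $\mathcal K$ of positive semidefinite forms on $R^m$, the following are equivalent.*

(a) *The area of $\mathcal K_{\mathcal C}$ is finite for every plane $\mathcal C$.*

(b) *$\mathcal K$ is nearly separable with every tolerance $\eta>0$.*

(c) *For every $\eta>0$ there is a finite set $B$ of linear functions on $R^m$ such that every system whose functions include $B$, on any subspace $\mathcal C$, is $N$-fortified for $\mathcal K$ with $N=(1+\eta)\dim\mathcal C$.*

(d) *Every plane carries a system that is $N$-fortified for $\mathcal K$ with some finite $N$.*

We prepare the proof with four lemmas.

LEMMA 1

*Condition* (a) *implies* (b).

Proof:

Fix independent vectors $u,u'$. Let $r_k(u,u')$ be the supremum of $c_H(u,u')$ over the $H\in\mathcal K$ of level $k$, or zero if there are none. We first show that

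$$\sum_k r_k(u,u')<\infty.\tag{5}$$

By interchanging $u$ and $u'$, it suffices to treat $k\ge0$. We may suppose that infinitely many such levels occur. The set $S$ is then unbounded, so its closure has a direction of recession. Since $\alpha\ge\beta^2$ on $S$, this must be the direction of increasing $\alpha$.

Fix $(\alpha_*,\beta_*)\in S$. For each level $k$ that occurs, choose $(\alpha_k,\beta_k)\in S$ with $\alpha_k<4^{k+1}$ and $|\beta_k|\ge2^{k-1}r_k(u,u')$. For large $k$, the closure of $S$ contains the rectangle in which $4^{k+1}\le\alpha\le4^{k+2}$ and $\beta$ lies between $\beta_*$ and $\beta_k$. This rectangle contributes at least $2^{-k-2}|\beta_k-\beta_*|$ to (3). The rectangles do not overlap, and the boundary of $S$ has measure zero. Hence $\sum2^{-k}|\beta_k|<\infty$, which proves (5).

Next fix $\eta>0$. We claim that every subspace $V$ has finitely many bases such that each $H\in\mathcal K$ has all correlations at most $\eta$ in one of them. We argue by induction on $\dim V$, the case $\dim V\le1$ being trivial. Forms that vanish on $V$ need no attention, so normalize the restrictions to $V$ to have trace one.

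Let $H_0$ be any positive semidefinite form on $V$ of trace one, and let $W\ne V$ be its kernel. Choose an $H_0$-orthonormal basis $u_1,\dots,u_l$ of a complement of $W$. Join it to each of the bases of $W$ supplied by induction.

Consider $H\in\mathcal K$ whose restriction is close enough to $H_0$. The correlations among the $u_i$ are at most $\eta$ by continuity. If $w$ belongs to one of the bases of $W$, then $H(w)/H(u_i)$ is close to zero, so $c_H(u_i,w)\le\eta$ by (5). In one of the bases of $W$, the remaining correlations are at most $\eta$ by induction. Finitely many such neighborhoods cover the compact set of forms $H_0$, and the claim follows.

Now take $V=R^m$, and let $r_k$ be the sum of $r_k(u_i,u_j)$ over all ordered pairs of distinct vectors in all the bases. Then (4) holds.

LEMMA 2

*Let $\mathcal H$ be nearly separable with tolerance $1/(4m)$, and let $0<\delta\le1$. There is a finite set $B$ of linear functions with the following property. Whenever $b(p)b(q)\ge0$ for all $b\in B$, there is a continuous $\rho:R\to[0,1]$ with $\int\rho\le\delta$ such that*

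$$H(p,e^{-s}q)\ge-\rho(s)\,H(p+e^{-s}q)\quad\text{for all } s\in R,\ H\in\mathcal H.\tag{6}$$

Proof:

Let $M$ be the number of bases. Choose an integer $T\ge1$ with $6Mm^2\sum_{|k|\ge T}r_k\le\delta$. For each basis, put into $B$ its coordinate functions $b_i$ and the functions $2^kb_i\pm b_j$ for $i\ne j$ and $|k|\le T$.

Take $H\in\mathcal H$, with matrix $(H_{ij})$ in a basis satisfying (4). The tolerance gives

$$H(w)\ge\tfrac34\sum_iH_{ii}\,b_i(w)^2\quad\text{for all } w.\tag{7}$$

Call a pair $i\ne j$ with positive diagonal entries *near* if $4^{-T}\le H_{ii}/H_{jj}\le4^T$, and *far* otherwise. For a near pair of level $k$, with the sign chosen as that of $H_{ij}$,

$$2H_{ij}b_ib_j=|H_{ij}|2^{-k}(2^kb_i\pm b_j)^2-|H_{ij}|2^kb_i^2-|H_{ij}|2^{-k}b_j^2 .$$

The last two coefficients are at most $H_{ii}/(2m)$ and $H_{jj}/(2m)$, so the diagonal of $H$ absorbs them for all near pairs together. Thus $H$ is the sum of its far entries and a nonnegative combination of squares of members of $B$. Writing $q_s=e^{-s}q$ and $w=p+q_s$, we obtain

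$$H(p,q_s)\ge-\sum_{(i,j)\text{ far}}|H_{ij}|\,|b_i(p)|\,|b_j(q_s)|.\tag{8}$$

Consider a nonzero term of this sum. Its level $k$ satisfies $|k|\ge T$. Put

$$X=\sqrt{H_{ii}}\,|b_i(p)|,\qquad Y=\sqrt{H_{jj}}\,|b_j(q_s)|,\qquad \sigma_{ij}=\log|b_i(p)/b_j(q)|.$$

The sign condition gives $|b_i(p)|\le|b_i(w)|$ and $|b_j(q_s)|\le|b_j(w)|$. By (7), both $X^2$ and $Y^2$ are at most $\frac43H(w)$. Also $\log(X/Y)$ differs from $s+k\log2+\sigma_{ij}$ by at most $\log2$. The term is therefore at most

$$r_kXY=r_k\max\{X,Y\}^2e^{-|\log(X/Y)|}\le3r_k\,e^{-|s+k\log2+\sigma_{ij}|}\,H(w).$$

Define $\rho(s)$ to be the sum of $3r_ke^{-|s+k\log2+\sigma_{ij}|}$ over all bases, all $i\ne j$ with $b_i(p)b_j(q)\ne0$, and all $|k|\ge T$. This function does not depend on $H$. The series converges uniformly, and the choice of $T$ gives $\rho\le1$ and $\int\rho\le\delta$. Now (8) yields (6).

The next lemma takes the place of superadditivity. It transports a directional derivative from the segment $[x,y]$ to an elementary ray, along a curve that contracts just fast enough to keep the error below a small multiple of $F(x)-F(y)$.

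LEMMA 3

*Let $\mathcal H$, $\delta$ and $B$ be as in Lemma 2, and suppose $2m(e^\delta-1)<1$. Every system whose functions include $B$ is $N$-fortified for the convex cone generated by $\mathcal H$, with*

$$N=\frac{d\,e^\delta}{1-2d(e^\delta-1)}.\tag{9}$$

Proof:

Suppose (2) fails at $x$, and let $y$ be feasible with $F(y)<F(x)$. We must show that $F(x)-F(y)\le N\varepsilon$.

Shrink each $C_j$ to the closed interval between $a_j(x)$ and $a_j(y)$. There $f_j$ is a uniform limit of convex polynomials, for instance its Bernstein polynomials. A uniform change of at most $\varepsilon'$ in $F$ affects $\varepsilon$ and $F(x)-F(y)$ by at most $2\varepsilon'$. We may therefore assume that $F$ is twice continuously differentiable, with Hessian in $\mathcal L$. We may also replace $y$ by a minimizer of $F$ on $[x,y]$.

Set $h=y-x$ and $\Phi(w)=F(x+w)-F(x)$, and let $H_w$ be the Hessian of $\Phi$ at $w$. Define

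$$\psi(w)=\nabla\Phi(w)\cdot w-\Phi(w)=\int_0^1t\,H_{tw}(w)\,dt\ \ge0.\tag{10}$$

The choice of $y$ gives $\nabla\Phi(h)\cdot h\le0$, so that

$$\psi(h)\le-\Phi(h)=F(x)-F(y).\tag{11}$$

By conformal decomposition [1] and Carathéodory's theorem, $h=h^1+\dots+h^l$ with $l\le d$, where the $h^i$ are elementary and each $a_j(h^i)$ is zero or has the sign of $a_j(h)$. Fix $i$, and let $p=h^i$ and $q=h-h^i$. Then $x+\lambda p+\mu q$ is feasible for $\lambda,\mu\in[0,1]$, and $a_j(p)a_j(q)\ge0$ for all $j$. Take $\rho$ from Lemma 2. Inequality (6) is linear in $H$ and holds for each $a_j^2$, so it holds throughout $\mathcal L$.

For $s\ge0$ put

$$\theta(s)=\exp\Big(-\int_0^s\rho\Big),\qquad q_s=e^{-s}q,\qquad w_s=p+q_s,\qquad\gamma(s)=\theta(s)w_s .$$

The curve $\gamma$ runs from $h$ to $\theta_\infty p$, where $e^{-\delta}\le\theta_\infty\le1$. Its derivative is $\gamma'=-\theta(\rho w_s+q_s)$. By (6), with $H=H_\gamma$,

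$$\frac{d}{ds}\psi(\gamma)=H(\gamma,\gamma')=-\theta^2\big[\rho H(w_s)+H(p,q_s)+H(q_s)\big]\le0.\tag{12}$$

Now let

$$J_i(s)=\int_0^1\nabla\Phi(t\gamma(s))\cdot p\ dt.$$

Using (6), (10) and (12) in turn, we find

$$\begin{aligned}J_i'(s)&=-\theta\int_0^1t\,\big[\rho H_{t\gamma}(p)+(1+\rho)H_{t\gamma}(p,q_s)\big]\,dt\\&\le\theta\rho(1+\rho)\int_0^1t\,H_{t\gamma}(w_s)\,dt=\frac{\rho(1+\rho)}{\theta}\,\psi(\gamma)\le\frac{2\rho}{\theta}\,\psi(h).\end{aligned}$$

The integral of $\rho/\theta$ over $[0,\infty)$ is $1/\theta_\infty-1\le e^\delta-1$. Moreover $J_i(\infty)=\Phi(\theta_\infty p)/\theta_\infty\ge-e^\delta\varepsilon$, because $p$ is elementary and (2) fails. Hence

$$-e^\delta\varepsilon\le J_i(0)+2(e^\delta-1)\psi(h).$$

The numbers $J_i(0)$ add up to $\Phi(h)$. Summing over $i$ and applying (11), we get

$$\big[1-2d(e^\delta-1)\big]\big[F(x)-F(y)\big]\le d\,e^\delta\varepsilon ,$$

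as required.

For the converse, consider a system on a plane $\mathcal C$. Its $\nu\ge2$ elementary lines cut the plane into sectors, of which there are $\nu$ up to sign. Let $p,q$ span one sector, and write $x=\xi p+\zeta q$. The coordinates $\xi$ and $\zeta$ are multiples of two of the $a_j$. Bounds on them are thus permitted constraints, and $\mathcal L$ contains all nonnegative diagonal matrices in this basis. Define the *profile* of the sector by

$$r(t)=\max\Big\{c\ge0\ \Big|\ \begin{pmatrix}e^t&-c\\-c&e^{-t}\end{pmatrix}\in\mathcal L\Big\}\le1.\tag{13}$$

By convexity, every $c\in[0,r(t)]$ gives a member of $\mathcal L$. Multiplying the matrix by $e^{-|t-t'|}$ and adding a diagonal matrix shows that $r(t')\ge e^{-|t-t'|}r(t)$. In particular $r$ is continuous.

The equation $H(p,q)=0$ describes the chord from $\xi^2$ to $\zeta^2$. These chords are the sides of the ideal polygon generated by the $a_j^2$. The part of $\mathcal L$ beyond a side consists of the forms with $H(p,q)<0$. In the coordinates $(t,c)$ of (13), the area element (3) is $(1-c^2)^{-3/2}\,dt\,dc$. Consequently

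$$\operatorname{area}\mathcal K_{\mathcal C}\le(\nu-2)\pi+\sum\int_{-\infty}^\infty\frac{r(t)}{\sqrt{1-r(t)^2}}\,dt,\tag{14}$$

where the sum is over the $\nu$ sectors.

LEMMA 4

*If a system on a plane is $N$-fortified for $\mathcal K$, then each of its profiles satisfies*

$$r(t)\le1-2/N\ \text{ for all } t,\qquad\int_{-\infty}^\infty r(t)\,dt\le N-2.\tag{15}$$

Proof:

At the lower corner of a box in the coordinates $\xi,\zeta$, the only feasible elementary directions are $p$ and $q$. We take all $f_j=0$.

First let $0\le c\le r(t)$ with $c<1$, and minimize

$$\tfrac12(e^t\xi^2-2c\,\xi\zeta+e^{-t}\zeta^2)-e^{t/2}\xi-e^{-t/2}\zeta$$

over $\xi,\zeta\ge0$. From the origin, each of the two directions gains at most $1/2$, while the gap is $1/(1-c)$. This gives $N\ge2$ and the first inequality.

Suppose next that $\int r>N-2$. Choose a positive $\sigma<1/N$ with $1/\sigma-2<\int r$. There is then a continuously differentiable function $g$ with $0\le g'\le\sigma r$ that equals $\sigma$ on some half line $(-\infty,-T]$ and equals $1-\sigma$ on $[T,\infty)$. On the box $1\le\xi,\zeta\le\Lambda$ define

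$$F(\xi,\zeta)=-\log\zeta+\int_0^{t}g,\qquad t=\log(\zeta/\xi).$$

Its partial derivatives are $-g(t)/\xi$ and $-(1-g(t))/\zeta$. Its Hessian is

$$\frac{\sigma}{\xi\zeta}\begin{pmatrix}e^t&-g'/\sigma\\-g'/\sigma&e^{-t}\end{pmatrix}+\operatorname{diag}\Big(\frac{g+g'-\sigma}{\xi^2},\ \frac{1-g+g'-\sigma}{\zeta^2}\Big),$$

which belongs to $\mathcal L$.

We have $F(1,1)-F(\Lambda,\Lambda)=\log\Lambda$. From $(1,1)$, the best gains in the directions $p$ and $q$ are $\int_{-\log\Lambda}^0g$ and $\int_0^{\log\Lambda}(1-g)$. Each is at most $\sigma\log\Lambda+T$. Thus $\log\Lambda\le N(\sigma\log\Lambda+T)$ for every $\Lambda>1$, contrary to $N\sigma<1$.

Proof of Theorem 2:

Lemma 1 gives (a) ⇒ (b). Lemmas 2 and 3 give (b) ⇒ (c), on taking $\mathcal H=\mathcal K$ and $\delta$ so small that $e^\delta\le(1+\eta)[1-2m(e^\delta-1)]$. Condition (d) is a special case of (c). Under (d), the bounds (15) make the right side of (14) finite, and this is (a). The proof is complete.

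Under (c), when the feasible set is compact, the best elementary step multiplies the gap by at most $1-1/((1+\eta)d)$. No finite set of directions can give $N<d$. To see this, let $a_1,\dots,a_d$ be independent on $\mathcal C$, and minimize $\sum_{i\le d}(M^ia_i(x)-1)^2$ from $x=0$. The gap is $d$, while the gain along any fixed line tends to $1$ as $M\to\infty$.

Lemmas 2 and 3 did not require $\mathcal H$ to be convex. This gives a convenient test.

COROLLARY

*A convex cone generated by a nearly separable set with tolerance $1/(4m)$ satisfies* (a)–(d).

For an example, let $m\ge2$, $0<\omega\le1/(4m)$ and $1/2\le\alpha<1$. Let $\mathcal K_\alpha$ consist of the symmetric matrices with nonnegative diagonal such that

$$|H_{ij}|\le\omega\,H_{ii}^{\alpha}H_{jj}^{1-\alpha}\quad\text{for all ordered pairs } i\ne j.\tag{16}$$

When $\alpha>1/2$, correlations decay geometrically with the level, so the corollary applies. Yet $\mathcal K_\alpha$ lies in no cone generated by finitely many squares. In such a cone $|H_{12}|$ is bounded by a constant multiple of $H_{22}$, whereas (16) allows $H_{11}=1$, $H_{22}=\tau$ and $H_{12}=\omega\tau^\alpha$ for small $\tau>0$. The case $\alpha=1/2$ behaves very differently, as we show next.

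## Other Finite Sets of Directions

When the area is infinite, one might hope to succeed with directions that are not elementary, or to recover over several steps what one step cannot achieve. Say that a system has a *uniform rate* for $\mathcal K$ if there are a finite set $Z\subset\mathcal C\setminus\{0\}$, an integer $K$ and a number $\kappa>0$ with the following property. In every problem of class $\mathcal K$ with compact feasible set, and from every feasible $x$, some sequence of at most $K$ steps lowers $F$ by at least $\kappa[F(x)-\inf(\mathrm P)]$. Each step must be feasible, must be parallel to a member of $Z$, and must not increase $F$. Step sizes are otherwise arbitrary.

LEMMA 5

*A system on a plane has no uniform rate if one of its profiles is bounded below by some $r_0>0$ on a half line.*

Proof:

Interchanging $p$ and $q$ if necessary, suppose $r(t)\ge r_0$ for large $t$. Choose $\beta\in(0,1)$ with $2\beta/(1+\beta)\le r_0^2$. For small $\tau>0$, put $v=\xi/\tau^2$ and minimize

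$$F=v^2\zeta^{-\beta}-v+\zeta/8\quad\text{over }\ 0\le v\le1,\ \ \tau\le\zeta\le1.\tag{17}$$

At $v=0$ the Hessian is diagonal and nonnegative. For $v>0$ its mixed entry is negative, its squared correlation is $2\beta/(1+\beta)$, and

$$\frac{F_{\xi\xi}}{F_{\zeta\zeta}}=\frac{2\zeta^2}{\beta(1+\beta)\tau^4v^2}\ge\tau^{-2}.$$

The Hessian therefore belongs to $\mathcal L$ when $\tau$ is small.

Start at $(v,\zeta)=(0,\tau)$. The gap exceeds $1/8$, since $F=-1/8$ at $(1/2,1)$. Every later point of a descent sequence has $F\le\tau/8$, and hence

$$v^2\le2\zeta^\beta,\qquad\zeta\le\tau+8v.\tag{18}$$

Fix $Z$ and $K$, and let $\tau\to0$. In the coordinates $(v,\zeta)$, the direction of each member of $Z$ converges to that of an axis. Each step thus changes one of the two coordinates by only $o(1)$. If a step starts within $o(1)$ of the origin, then by (18) it also ends within $o(1)$ of the origin. By induction this holds for all $K$ steps, uniformly over their choice. Since $F\ge-v$, the total gain tends to zero.

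THEOREM 3

*Suppose $\mathcal K$ is semialgebraic. Then every system has a uniform rate for $\mathcal K$ if and only if $\mathcal K_{\mathcal C}$ has finite area for every plane $\mathcal C$.*

Proof:

If the areas are finite, enlarge the system as in Theorem 2(c). Take its elementary directions for $Z$, with $K=1$ and $\kappa=1/N$.

Now let $\mathcal K_{\mathcal C}$ have infinite area. Suppose first that its closure contains the squares of infinitely many pairwise independent linear functions. Take any system on $\mathcal C$, with all $C_j=[-1,1]$. Given $Z$, choose such a square $a^2$ with $a(z)\ne0$ for all $z\in Z$, and a linear function $b$ on $\mathcal C$ independent of $a$. Minimize $Ma^2-b$ from the origin. The gap is bounded away from zero as $M\to\infty$. A descent sequence stays in a strip $|a|=O(M^{-1/2})$, so each of its steps has length $O(M^{-1/2})$. The gain in $K$ steps therefore tends to zero.

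Otherwise, take a system on $\mathcal C$ that includes, up to scale, every linear function whose square lies in the closure of $\mathcal K_{\mathcal C}$. A sum of two closed cones of semidefinite forms is closed, and squares are extreme rays of the semidefinite cone. Hence the only squares in $\mathcal L$ are multiples of the $a_j^2$. It follows that every profile has $r(t)<1$ for all $t$, since $r(t)=1$ would give a square whose kernel passes through the interior of the sector.

Each profile is a bounded semialgebraic function of $e^t$. At each end of the line it therefore either has a positive limit or decays exponentially in $|t|$. If all profiles decayed at both ends, they would be integrable and bounded away from $1$, and (14) would make the area finite. So some profile has a positive limit, and Lemma 5 applies.

The same example gives a converse to Theorem 1. Separable objectives remain separable when the units of the variables are changed. Among closed curvature classes that contain them and share this invariance, theirs is the only one with a uniform rate.

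THEOREM 4

*Suppose $\mathcal K$ is closed, contains the nonnegative diagonal matrices, and is invariant under $H\mapsto\Delta H\Delta$ for every positive diagonal matrix $\Delta$. The system consisting of $R^m$ and its coordinate functions has a uniform rate for $\mathcal K$ if and only if every member of $\mathcal K$ is diagonal.*

Proof:

If all members are diagonal, the objective is separable on a box. The best coordinate step then gains at least $1/m$ of the gap.

Suppose some member has $H_{12}\ne0$. Scale the other variables toward zero. By closedness, $\mathcal K$ contains the matrix that retains only the leading $2\times2$ block of $H$. Rescaling the first two variables gives this block any ratio of diagonal entries, with the same correlation. In one quadrant of the first coordinate plane, the cone of blocks whose extensions by zero lie in $\mathcal K$ thus has a profile bounded below by a positive constant. Use the problems (17) there, with $F$ independent of the other variables and with $C_j=\{0\}$ for $j>2$.

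In particular the cone $\mathcal K_{1/2}$ of (16) has no uniform rate on boxes, however small $\omega$ may be. Quadratic objectives give no sign of this failure. If $F$ is quadratic with Hessian in $\mathcal K_{1/2}$, and $h^1,\dots,h^m$ are the coordinate parts of $h$, then (7) gives

$$F(x+h)-F(x)\ge\tfrac43\sum_i\big[F(x+\tfrac34h^i)-F(x)\big],$$

so (1)–(2) holds on every box with $N=4m/3$.

We leave open the exact condition for a uniform rate along freely chosen directions when $\mathcal K$ is not semialgebraic. Finite area remains sufficient there. Theorem 2, which concerns elementary directions, needs no such assumption.

## Application to Dual Descent

Much of the use of fortified descent in [3] comes from applying it to the dual problem, which is again monotropic. Conjugation inverts Hessians, and inversion preserves neither convex combinations nor restrictions to planes. Nevertheless it preserves the area criterion.

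THEOREM 5

*If $\mathcal K$ and $\mathcal K'$ satisfy the conditions of Theorem 2, then so does $\mathcal K+\mathcal K'$. So also does the convex cone generated by the inverses of the positive definite members of $\mathcal K$.*

Proof:

A union of two nearly separable sets is nearly separable, so the corollary gives the first assertion.

For the second, use (b) with a small tolerance $\eta$. In a basis satisfying (4), write a positive definite $H\in\mathcal K$ as $\Delta(I+E)\Delta$, where $\Delta$ is diagonal with entries $\Delta_i=\sqrt{H_{ii}}$. In the dual basis, $H^{-1}$ has matrix $\Delta^{-1}W\Delta^{-1}$ with $W=(I+E)^{-1}$. Choose $\eta$, depending only on $m$, so small that $\det(I+E)\ge1/2$, the diagonal entries of $W$ lie in $[1/2,2]$, and the correlations of $W$ are at most $1/(4m)$.

Let $i\ne j$, and let $k'$ be the level of this pair for $H^{-1}$. Every term of the cofactor that gives $W_{ij}$ contains a product of entries of $E$ along a path from $i$ to $j$, of some length $l$ with $1\le l<m$. Its other factors have absolute value at most one. If the edges of the path have levels $k_1,\dots,k_l$ for $H$, the product is at most $r_{k_1}\cdots r_{k_l}$ in absolute value.

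The sum of these levels is within $m$ of $\log_2(\Delta_i/\Delta_j)$, and $-k'$ is within $2$ of the same number. By Cramer's rule, the correlation of the pair for $H^{-1}$ is therefore at most

$$4(m-1)!\sum_{l=1}^{m-1}\ \sum_{k:\,|k+k'|\le m+2}(r^{*l})_k ,$$

where $r^{*l}$ is the $l$-fold convolution of the sequence $(r_k)$. This bound is summable in $k'$. The inverses thus form a nearly separable set with tolerance $1/(4m)$, and the corollary completes the proof.

To apply this, let $\mathcal K$ satisfy (a). Let $F$ be twice continuously differentiable on $R^m$, with $F(x)/|x|\to\infty$ as $|x|\to\infty$. Suppose each Hessian of $F$ is positive definite and is the sum of a member of $\mathcal K$ and a nonnegative diagonal matrix. The conjugate $G$ of $F$ is then finite and twice continuously differentiable, and its Hessians are the inverses of those of $F$. By Fenchel duality [4, §31], the minimum of $F$ over a subspace $\mathcal C$ equals the optimal value of

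$$\text{(D)}\qquad\text{maximize}\quad-G(v)\quad\text{subject to}\quad v\in\mathcal C^\perp .$$

By Theorems 2 and 5, for every $\eta>0$ and every proper nonzero $\mathcal C$, both problems admit fortified descent. The constants are $(1+\eta)d$ for the primal and $(1+\eta)(m-d)$ for the dual. The two finite lists of directions depend only on $\mathcal K$, $\mathcal C$ and $\eta$.
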